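# Convex Relaxation of Matrix Sensing over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sensing over graphs (MSoG) combines matrix sensing with matrix completion. Trace minimization solves both of these problems, and the factorized form of MSoG is known to have a benign landscape when the $\Omega$-RIP constant is below an absolute constant. We ask how small the $\Omega$-RIP constant must be for trace minimization to solve MSoG, and show that no absolute constant suffices. On an Erdős–Rényi graph with $n$ vertices and edge probability $p$, for an incoherent ground truth of bounded rank, the threshold is of order
$$\sqrt p+\frac{\log\log(np)}{\log(np)}.$$
The formula comes from a deterministic description of the threshold in terms of small dense subgraphs. No convex penalty chosen independently of the graph improves its order. If the diagonal of the ground truth is known, the threshold becomes a constant again.

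## 1 Introduction

Many estimation tasks on networks seek a low-rank matrix whose entries enter the data only along the edges of a graph. Let $M^*\in\mathbb R^{n\times n}$ be positive semi-definite (PSD) of rank $r$, and let $\Omega\subset[n]\times[n]$ be the symmetric edge set of a graph, with loops allowed. Write $M_\Omega$ for the matrix obtained from $M$ by zeroing the entries outside $\Omega$. In the linear MSoG problem of Zhang, Chen and Lavaei [1], one observes $\mathcal A(M^*_\Omega)$ for a linear operator $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$. They study the factorized problem

$$(1)\qquad \min_{X\in\mathbb R^{n\times r}}\ \big\|\mathcal A\big((XX^T-M^*)_\Omega\big)\big\|^2$$

with an incoherence regularizer. We study the convex relaxation

$$(2)\qquad \min_{M\succeq0}\ \operatorname{tr}(M)\quad\text{s.t.}\quad \mathcal A(M_\Omega)=\mathcal A(M^*_\Omega),$$

which we call *exact* if $M^*$ is its unique solution. Relaxations are usually set aside because of their cost, and are expected to succeed whenever factorization does. The two special cases of MSoG support this expectation.

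### 1.1 Matrix sensing and the $\Omega$-RIP condition

**Definition 1** ($\Omega$-RIP condition [1]). *Let $\delta\in[0,1]$ and let $t\ge r$ be an integer. The operator $\mathcal A$ satisfies $(\delta,\Omega)$-RIP$_{2t}$ if*

$$(3)\qquad (1-\delta)\|K_\Omega\|_F^2\le\|\mathcal A(K_\Omega)\|^2\le(1+\delta)\|K_\Omega\|_F^2$$

*for every $K\in\mathbb R^{n\times n}$ of rank at most $2t$.*

The guarantee in [1] uses $t=r$. For $\Omega=[n]\times[n]$, condition (3) is the classical restricted isometry property [2]. At order $2r$, nuclear norm minimization then has the sharp threshold $1/\sqrt2$ [3], while (1) can have spurious second-order points at $1/2$ [4]. See [5, 6] for recent sharp results with penalties and rank constraints.

### 1.2 Matrix completion and the incoherence condition

Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the range of $M^*$.

**Definition 2** (Incoherence and sampling). *The matrix $M^*$ is $\mu$-incoherent if every row of $U$ has squared norm at most $\nu:=\mu r/n$. In the Bernoulli model, every unordered pair of vertices, including every loop, is an edge independently with probability $p$.*

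When $\mathcal A$ is the identity, (2) is the usual relaxation of matrix completion. It is exact under incoherence and Bernoulli sampling [7, 8], and recent preprints report the order-optimal sampling rate [9, 10]. The relaxation also tolerates adversarially added observations, which can create spurious minima for factorization [11]. Specially designed instances on which factorization wins are given in [12]. To our knowledge, (2) has not been analyzed when both $p<1$ and $\delta>0$.

### 1.3 Motivating example: Deleting one equation

Let $M^*=\mathbf 1\mathbf 1^T/n$, and suppose that a graph of edge density $p$ contains a loop-free clique on $s$ vertices. Put random signs $N$ on the edges of the clique. Adding $O(\sqrt s)$ to its diagonal entries, which are unobserved, gives a PSD matrix $W$ with $W_\Omega=N$ and trace $O(s^{3/2})$.

A small step from $M^*$ along $H=W-2\operatorname{tr}(W)M^*$ stays PSD and lowers the trace. On $\Omega$, the first term of $H$ has norm about $s$, and the second has norm $O(\sqrt p\,s^{3/2})$. If $1\ll s\ll1/p$, then $H_\Omega$ consists mostly of noise, and we will show that it is nearly orthogonal to every masked low-rank matrix. Discarding the component of the data along $H_\Omega$ therefore barely affects (3), but it makes (2) fail.

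### 1.4 Problem formulation and contributions

Define the *exactness threshold*
$$\delta_t(\Omega,M^*):=\inf\{\delta:\ \text{some }\mathcal A\text{ satisfying }(\delta,\Omega)\text{-RIP}_{2t}\text{ makes (2) inexact}\}.$$
The zero operator shows that it is at most $1$. As usual for RIP thresholds, this is a worst case over operators, which may depend on $\Omega$ and $M^*$. In the Bernoulli model, we assume

$$(4)\qquad np\ge C_0(\mu r\log n+\mu^2r^2)$$

for a large absolute constant $C_0$. Up to constants, this is weaker than the sampling condition of [1].

**Theorem 1** (Informal). *For bounded rank $r$, with high probability,*
$$\delta_r(\Omega,M^*)=\Theta\Big(\sqrt p+\frac{\log\log(np)}{\log(np)}\Big).$$

Theorem 3 and Remark 1 of [1] give the strict saddle property for the regularized form of (1) when $\delta<1/16$. Our threshold tends to zero when $p\to0$ and $np\to\infty$. Thus (2) fails on instances covered by the nonconvex guarantee. None of our proofs uses that guarantee.

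**Theorem 2** (Informal). *Replacing the trace by any convex penalty, fixed before the graph is drawn, cannot improve the order of this threshold for all incoherent ground truths.*

### 1.5 Notation

The Euclidean, spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest row norm is $\|\cdot\|_{2,\infty}$, and $\circ$ is the entrywise product. We set
$$P^*:=UU^T,\qquad T:=\{UB^T+BU^T:B\in\mathbb R^{n\times r}\}.$$
The orthogonal projection of a symmetric matrix onto $T$ is $\mathcal P_TX=X-(I-P^*)X(I-P^*)$. The least positive eigenvalue of $M^*$ is $\sigma_r^*$. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" means with probability at least $1-Cn^{-10}$.

## 2 Density Parameter

The example suggests measuring how small and how dense a subgraph can be at the same time.

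**Definition 3** (Density parameter). *For a nonempty $S\subset[n]$, let $d(S):=|\Omega\cap(S\times S)|/|S|$ be its average degree. Given $p\in(0,1]$, define*
$$\theta(S):=\max\Big\{\frac{p|S|}{r},\ \frac{t}{d(S)}\Big\},\qquad \theta(\Omega):=\min\Big\{1,\ \min_S\theta(S)\Big\}.$$

We also need the underlying completion problem to be well posed. The following conditions are a quantitative form of those of Candès and Recht [7].

**Definition 4** (Regular pair). *The pair $(\Omega,M^*)$ is regular if:*

- *(R1) $\frac p2\|L\|_F^2\le\|L_\Omega\|_F^2\le\frac{3p}2\|L\|_F^2$ for all $L\in T$;*
- *(R2) for some $G\in T$, the matrix $Y=p^{-1}G_\Omega$ satisfies $\mathcal P_TY=P^*$ and $\|Y-P^*\|_2\le1/2$.*

For random graphs, the density parameter is of order

$$(5)\qquad \theta_*:=\min\Big\{1,\ \sqrt{\frac{pt}{r}}+\frac{t\log(e+\ell/r)}{\ell}\Big\},\qquad \ell:=\log(np).$$

Let $\Xi$ be the matrix with entries $p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$.

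**Proposition 1.** *Fix a $\mu$-incoherent $M^*$ and a set $V$ of at least $n/2$ vertices. In the Bernoulli model under (4), the following hold with high probability.*

1. *The pair $(\Omega,M^*)$ is regular, and $\nu\|\Xi\|_2\le1/32$.*
2. *We have $\theta(\Omega)\ge c\theta_*$.*
3. *If $\theta_*\le1/4$, there are a loop-free $S\subset V$, an integer $h\ge1$ and a symmetric $F\subset\Omega\cap(S\times S)$ such that $|F|=h|S|$, all degrees of $F$ are at most $2h$, and $\max\{p|S|/r,\ t/h\}\le8\theta_*$.*

The proof is in Appendix C.

## 3 Theoretical Results

We first give a sufficient condition for exactness and then show that it is tight. Set $\gamma:=1$ if $t\ge3r$, and $\gamma:=\sqrt t$ if $r\le t<3r$.

### 3.1 Exactness of the relaxation

**Theorem 3.** *Let $(\Omega,M^*)$ be regular and let $0<\theta\le\theta(\Omega)$. If $t<3r$, assume also that $8t\nu\le\theta p$. Suppose that $\mathcal A$ satisfies $(\delta,\Omega)$-RIP$_{2t}$ with $\delta\le10^{-4}\theta/\gamma$. Then every $M\succeq0$ with $\operatorname{tr}(M)\le\operatorname{tr}(M^*)$ satisfies*

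$$(6)\qquad \|M-M^*\|_F\le\frac{C\sqrt r}{p}\,\big\|\mathcal A\big((M-M^*)_\Omega\big)\big\|.$$

*In particular, (2) is exact.*

The classical RIP argument splits the error into orthogonal low-rank pieces, and masking destroys their orthogonality. We split the graph instead. On the edges that meet a small exceptional set of vertices, every matrix is an average of masked low-rank matrices of controlled norm. On the remaining edges, the error is spread out enough for Gaussian rounding.

The obstruction disappears when the diagonal is prescribed. This is the analogue of knowing the voltage magnitudes in the power system example of [1].

**Theorem 4.** *Suppose that the first statement of Proposition 1 holds and that $\mathcal A$ satisfies $(\delta,\Omega)$-RIP$_{2t}$ with $\delta\le10^{-4}/\gamma$. Then (6) holds for every $M\succeq0$ with the same diagonal as $M^*$.*

### 3.2 Tightness of the condition

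For a matrix $Z$ supported on $\Omega$ with $\|Z\|_F=1$, let
$$\mathcal A_Z(X):=X-\langle Z,X\rangle Z.$$
This operator describes matrix completion with one linear equation deleted.

**Theorem 5.** *Let $(\Omega,M^*)$ satisfy (R1), and let $S$ be loop-free with $\theta(S)\le c$. Then some $\mathcal A_Z$ satisfies $(\delta,\Omega)$-RIP$_{2t}$ with $\delta\le C\theta(S)$, while every solution $\hat M$ of (2) obeys*
$$\|\hat M-M^*\|_*\ge r\sigma_r^*/2.$$

For every regular pair on a loopless graph and every $t\ge3r$, Theorems 3 and 5 give $\delta_t(\Omega,M^*)=\Theta(\theta(\Omega))$. For random graphs, they give the precise form of Theorem 1.

**Theorem 6.** *Fix a $\mu$-incoherent $M^*$ and $t\ge r$. In the Bernoulli model under (4), with high probability,*
$$c\,\theta_*/\gamma\le\delta_t(\Omega,M^*)\le C\theta_*.$$

*Proof.* Apply Proposition 1 and Theorem 3 with $\theta=c\theta_*$. If $t<3r$, then $t/\theta_*\le\max\{3r,\log n\}$, so (4) gives $8t\nu\le\theta p$. The upper bound follows from Theorem 5 and the third part of Proposition 1 when $\theta_*$ is small, and from $\delta_t\le1$ otherwise. $\square$

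Finally, let $\mathcal M$ be the set of rank-$r$ orthogonal projectors whose diagonal entries are at most $2r/n$. These ground truths are $2$-incoherent and perfectly conditioned.

**Theorem 7.** *Let $\varphi$ be a convex function from symmetric matrices to $\mathbb R\cup\{+\infty\}$ whose restriction to $\mathcal M$ is finite and continuous. There is an $M^*\in\mathcal M$, depending only on $\varphi$, with the following property. In the Bernoulli model, if (4) holds with $\mu=2$ and $\theta_*\le c$, then with high probability some $\mathcal A_Z$ satisfies $(C\theta_*,\Omega)$-RIP$_{2t}$ while $M^*$ is not the unique solution of*
$$\min_M\ \varphi(M)\quad\text{s.t.}\quad\mathcal A_Z(M_\Omega)=\mathcal A_Z(M^*_\Omega).$$

The penalty may include convex constraints and need not be efficiently computable. Since $M^*$ does not depend on the graph, the usual completion guarantees apply to it.

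## 4 Conclusion

The $\Omega$-RIP threshold of trace minimization is set by the small dense subgraphs of the measurement graph, and it vanishes on sparse random graphs. We determined it up to absolute constants for all ranks when the RIP order $2t$ is at least $6r$, and for bounded rank at every order from $2r$ on. For growing rank and orders below $6r$, our bounds differ by a factor $O(\sqrt r)$. Closing this gap, finding the leading constant, and analyzing penalties adapted to the graph remain open.

# Appendix

## A Proofs of Theorems 3 and 4

For $X$ supported on $\Omega$, define
$$\|X\|_{(t)}:=\inf\Big\{\sum_a\|(K_a)_\Omega\|_F:\ X=\sum_a(K_a)_\Omega,\ \operatorname{rank}(K_a)\le t\Big\}.$$
This is the atomic norm induced by masked rank-$t$ matrices, in the sense of [13]. It is invariant under transposition and dominates the Frobenius norm. The two norms agree on masked matrices of rank at most $t$ and, by continuity, on their limits.

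Apply (3) to the sum and difference of two such matrices of unit norm, and extend bilinearly. For all $X,X'$ supported on $\Omega$, this gives

$$(7)\qquad |\langle\mathcal AX,\mathcal AX'\rangle-\langle X,X'\rangle|\le\delta\|X\|_{(t)}\|X'\|_{(t)},\qquad\|\mathcal AX\|\le\sqrt2\,\|X\|_{(t)}.$$

Given a vertex set $S$, write $\Omega':=\Omega\cap(S^c\times S^c)$. We first treat the edges that meet $S$. Completing a matrix along a degeneracy ordering is a known device [14]. Here we combine it with random sampling.

**Lemma 1.** *Let $s\ge1$ be an integer and $D\ge t$. Suppose that all sets of at most $2s$ vertices have average degree at most $D$. Then every set of at most $s$ vertices is contained in a set $S$ such that each vertex outside $S$ has at most $D$ neighbors in $S$, and*
$$\|X\|_{(t)}\le3\sqrt{D/t}\,\|X\|_F$$
*for all $X$ supported on $\Omega\setminus\Omega'$.*

*Proof.* Starting from the given set, repeatedly add a vertex with more than $D$ neighbors in the current set. After $s$ additions, at most $2s$ vertices would span more than $2Ds$ ordered pairs, which is impossible. The process therefore stops at a set $S$ with $|S|\le2s$.

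Every nonempty subset of $S$ has a vertex with at most $D$ neighbors in that subset. Hence we can relabel the vertices so that $S$ comes first and each column of
$$F:=\{(i,j)\in\Omega:\ i\in S,\ i\le j\}$$
has at most $D$ elements. Since $\Omega\setminus\Omega'$ is the union of $F$ and its transpose, it suffices to prove the bound with constant $2$ for $X$ supported on $F$.

Fix $R\subset S$. Call $j$ *good* if at most $t$ indices $i\in R$ satisfy $(i,j)\in F$. Let $F_R$ consist of the pairs $(i,j)\in F$ with $i\in R$ and $j$ good. We claim that every $X'$ supported on $F_R$ satisfies $\|X'\|_{(t)}=\|X'\|_F$.

Given $\epsilon>0$, choose vectors $a_1,b_1,a_2,b_2,\ldots$ in $\mathbb R^t$, in this order, as follows.

- If $i\notin R$, let $a_i=0$. Otherwise, let $a_i$ be a nonzero multiple of $(1,i,\ldots,i^{t-1})$ so small that $|\langle a_i,b_j\rangle|\le\epsilon$ for all $j<i$.
- If $j$ is not good, let $b_j=0$. Otherwise, solve $\langle a_i,b_j\rangle=X'_{ij}$ for all $(i,j)\in F_R$. These at most $t$ equations are independent by the Vandermonde determinant.

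The matrix $(\langle a_i,b_j\rangle)$ has rank at most $t$. On $\Omega$, it equals $X'$ when $i\le j$ and is within $\epsilon$ of $X'$ when $i>j$. Letting $\epsilon\to0$ proves the claim.

Now put each vertex of $S$ in $R$ independently with probability $t/(2D)$. By Markov's inequality, each $(i,j)\in F$ lies in $F_R$ with probability $\pi_{ij}\ge t/(4D)$. Set $X'_{ij}=X_{ij}/\pi_{ij}$ on $F_R$ and zero elsewhere. Then $\mathbb EX'=X$, so
$$\|X\|_{(t)}^2\le\mathbb E\|X'\|_F^2=\sum_{(i,j)\in F}X_{ij}^2/\pi_{ij}\le(4D/t)\|X\|_F^2.\qquad\square$$

Next, we split tangent matrices into two pieces of rank at most $r$.

**Lemma 2.** *Assume (R1). Suppose that each vertex outside $S$ has at most $D$ neighbors in $S$, where $4D\nu\le p$. The case $S=\emptyset$, $D=0$ is allowed. Then $\|L_{\Omega'}\|_{(t)}\le7\|L_{\Omega'}\|_F$ for all $L\in T$.*

*Proof.* Let $U'$ be $U$ with the rows in $S$ set to zero. Among all $B$ that vanish on these rows and satisfy $L_{S^c\times S^c}=U'B^T+BU'^T$, take one of least Frobenius norm. Adding $U'Q$ with $Q$ skew-symmetric preserves these constraints. Hence $U'^TB=U^TB$ is symmetric.

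It follows that $L':=UB^T+BU^T$ satisfies $\|L'\|_F^2\ge2\|B\|_F^2$. This matrix equals $L$ on $S^c\times S^c$ and vanishes on $S\times S$. By (R1),
$$p\|B\|_F^2\le\|L'_\Omega\|_F^2\le\|L_{\Omega'}\|_F^2+2D\nu\|B\|_F^2,$$
so $p\|B\|_F^2\le2\|L_{\Omega'}\|_F^2$.

For the $i$-th row $b^T$ of $B$, (R1) also gives
$$\|(e_ib^TU^T)_\Omega\|_F^2\le\|(e_ib^TU^T+Ube_i^T)_\Omega\|_F^2\le6p\|b\|^2.$$
Summing over rows, we conclude that
$$\|L_{\Omega'}\|_{(t)}\le2\|(BU'^T)_\Omega\|_F\le2\sqrt{6p}\,\|B\|_F\le7\|L_{\Omega'}\|_F.\qquad\square$$

The edges that avoid $S$ are handled by a Gaussian version of Maurey's empirical method.

**Lemma 3.** *Let $H=L+W$, where $L\in T$ and $W\succeq0$ has diagonal $w$. Put $\Sigma^2:=\sum_{(i,j)\in\Omega'}w_iw_j$. If $t<3r$, assume the hypotheses of Lemma 2. Then*
$$\|H_{\Omega'}\|_{(t)}\le7\|H_\Omega\|_F+9\gamma\Sigma/\sqrt t.$$

*Proof.* Let $\hat W=k^{-1}\sum_{a\le k}g_ag_a^T$, with independent $g_a\sim\mathcal N(0,W)$. Then $\mathbb E\hat W=W$ and $\mathbb E\|(\hat W-W)_{\Omega'}\|_F^2\le2\Sigma^2/k$. Also $\|W_{\Omega'}\|_F\le\Sigma$.

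**Case I: $t\ge3r$.** Take $k=t-2r\ge t/3$. The restriction of $L+\hat W$ to $S^c\times S^c$ has rank at most $t$. By Jensen's inequality,
$$\|H_{\Omega'}\|_{(t)}\le\mathbb E\|(L+\hat W)_{\Omega'}\|_F\le\|H_\Omega\|_F+\sqrt{6/t}\,\Sigma.$$

**Case II: $t<3r$.** Taking $k=1$ gives $\|W_{\Omega'}\|_{(t)}\le\sqrt3\,\Sigma$. Lemma 2 gives $\|L_{\Omega'}\|_{(t)}\le7(\|H_\Omega\|_F+\Sigma)$. Add the two bounds. $\square$

For the rest of this appendix, let $M\succeq0$ with $\operatorname{tr}(M)\le\operatorname{tr}(M^*)$, and set
$$H=M-M^*,\quad L=\mathcal P_TH,\quad W=(I-P^*)M(I-P^*),\quad\tau=\operatorname{tr}(W).$$
Then $H=L+W$ and $W\succeq0$.

**Lemma 4.** *Let $(\Omega,M^*)$ be regular and $\theta\in(0,1]$. If $\delta\le10^{-4}\theta/\gamma$ and*

$$(8)\qquad \|H_\Omega\|_{(t)}\le36\Big(\theta^{-1/2}\|H_\Omega\|_F+\gamma\theta^{-1}\sqrt{p/r}\;\tau\Big),$$

*then (6) holds.*

*Proof.* Write $a=\|H_\Omega\|_{(t)}$ and $\eta=\|\mathcal A(H_\Omega)\|$. By (7), $\|H_\Omega\|_F\le\eta+\sqrt\delta\,a$.

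By (R1), the matrix $Y$ of (R2) satisfies
$$\|Y\|_F^2=p^{-1}\langle P^*,G\rangle\le p^{-1}\sqrt r\,\|G\|_F\le\sqrt{2r/p}\,\|Y\|_F.$$
Lemma 2 with $S=\emptyset$ then gives $\|Y\|_{(t)}\le10\sqrt{r/p}$. Since $\langle P^*,H\rangle+\tau=\operatorname{tr}(H)\le0$,
$$\langle Y,H_\Omega\rangle=\langle P^*,H\rangle+\langle Y-P^*,W\rangle\le-\tau/2.$$
Applying (7) to $Y$ and $H_\Omega$ yields $\sqrt{p/r}\,\tau\le20(2\eta+\delta a)$.

Substituting the bounds on $\|H_\Omega\|_F$ and $\tau$ into (8), we obtain
$$a\le36\big(\sqrt{\delta/\theta}+20\gamma\delta/\theta\big)a+C\gamma\eta/\theta\le a/2+C\gamma\eta/\theta.$$
Thus $\delta a\le C\eta$ and $\tau\le C\sqrt{r/p}\,\eta$.

The spectral decomposition of $W$ gives $\|W_\Omega\|_{(t)}\le\tau$. Since $\operatorname{rank}(L)\le2t$, conditions (R1) and (3) give
$$\sqrt p\,\|L\|_F\le2\|\mathcal A(L_\Omega)\|\le2(\eta+\sqrt2\,\tau).$$
Together with $\|W\|_F\le\tau$, this proves (6). $\square$

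*Proof of Theorem 3.* Take $s=\lceil\theta r/(4p)\rceil$ and $D=2t/\theta$. Every set $S$ of at most $2s$ vertices has $d(S)\le D$. This is immediate if $s=1$. Otherwise $p|S|/r<\theta\le\theta(S)$, which forces $d(S)\le t/\theta$.

Apply Lemma 1 to the $\min\{s,n\}$ vertices with the largest $w_i$, and let $S$ be the resulting set. Outside $S$ we have $w_i\le\tau/s$. The restriction of $w$ to $S^c$ is therefore $\tau/s$ times a convex combination of indicators of sets of size at most $s$. Hence
$$\Sigma^2\le\frac{\tau^2}{s^2}\max_{|I|,|J|\le s}|\Omega\cap(I\times J)|\le\frac{2D\tau^2}{s}\le\frac{16tp\tau^2}{\theta^2r}.$$
If $t<3r$, the extra hypothesis says that $4D\nu\le p$. Adding the bounds of Lemmas 1 and 3 gives (8), and Lemma 4 finishes the proof. $\square$

*Proof of Theorem 4.* Take $S=\emptyset$. Write $L=UB^T+BU^T$ with $B=(I-P^*/2)LU$, so that $\|B\|_F\le\|L\|_F$. Since $H$ has zero diagonal, $w_i=-L_{ii}$, and
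$$\|w\|^2\le4\nu\|L\|_F^2\le8\nu\|L_\Omega\|_F^2/p.$$
Consequently,
$$\Sigma^2=p\tau^2+p\,w^T\Xi w\le p\tau^2+\|L_\Omega\|_F^2/4.$$
As $\|L_\Omega\|_F\le\|H_\Omega\|_F+\Sigma$, we get $\Sigma\le2\sqrt p\,\tau+\|H_\Omega\|_F$. Since $\gamma\le\sqrt t$, Lemma 3 gives (8) with $\theta=1$, and Lemma 4 applies. $\square$

## B Proofs of Theorems 5 and 7

We need a net for masked low-rank matrices normalized *after* masking. The general bound of [15] contains a logarithm of the ambient dimension, which would be too costly here. We use the tensor-power and rank argument familiar from [16].

**Lemma 5.** *Let $\Phi$ be a polynomial map of degree at most two from $\mathbb R^q$ to a Euclidean space. For $0<\epsilon\le1$, the set $\{\Phi(z)/\|\Phi(z)\|:\Phi(z)\ne0\}$ is covered by at most $2(700/\epsilon^4)^q$ balls of radius $\epsilon$.*

*Proof.* Let $b=\lceil72/\epsilon^4\rceil$, so that $e^{b\epsilon^2/2}>b^2\epsilon^4/8\ge9b$. Suppose that the set contains $(9b)^q+1$ vectors with $\|v_i\pm v_j\|\ge\epsilon$ for $i\ne j$ and both signs. Counting monomials shows that the tensors $v_i^{\otimes qb}$ lie in a space of dimension at most $\binom{q+2qb}{q}\le(9b)^q$.

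Their Gram matrix has unit diagonal, and its other entries have modulus at most $(1-\epsilon^2/2)^{qb}<(9b)^{-q}$. It is strictly diagonally dominant and hence nonsingular, a contradiction. A maximal separated family, together with its negatives, gives the cover. $\square$

**Lemma 6.** *Let $S$ be loop-free with $|S|=s$, and let $F\subset\Omega\cap(S\times S)$ be symmetric with $|F|=hs>0$. There are a symmetric $N$, with entries $\pm1$ on $F$ and zero elsewhere, and a diagonal $\Lambda\succeq0$ supported on $S$, such that $N+\Lambda\succeq0$, $\operatorname{tr}(\Lambda)\le C_1s\sqrt h$, and*

$$(9)\qquad |\langle N,K\rangle|\le C_1\sqrt{ks}\,\|K_F\|_F\quad\text{if }\operatorname{rank}(K)\le k,\quad k\in\{1,2t\}.$$

*Here $C_1$ is an absolute constant.*

*Proof.* Choose independent uniform signs on the unordered edges of $F$. The process $X\mapsto\langle N,X\rangle$ has sub-Gaussian increments in the Frobenius norm. By Dudley's inequality [17], its expected supremum over a set with covering numbers $\mathsf N(\epsilon)$ is at most $C\int_0^\infty\sqrt{\log\mathsf N(\epsilon)}\,d\epsilon$.

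Apply Lemma 5 to $(A,B)\mapsto(AB^T)_F$, where $A,B\in\mathbb R^{S\times k}$. The expected supremum of $|\langle N,K\rangle|/\|K_F\|_F$ is then at most $C\sqrt{ks}$. By Markov's inequality, one choice of signs satisfies (9) for both values of $k$.

For sign vectors $x,y$, the case $k=1$ gives $|x^TNy|\le Cs\sqrt h$. Grothendieck's inequality [17] states that replacing the products $x_iy_j$ by inner products of unit vectors increases such a bound by a factor of at most two. Thus, over matrices indexed by $S$,
$$\max\{\langle-N,X\rangle:\ X\succeq0,\ X_{ii}=1\}\le2Cs\sqrt h.$$
This program is strictly feasible. Its dual minimizes $\operatorname{tr}(\Lambda)$ over diagonal $\Lambda$ with $N+\Lambda\succeq0$, and supplies the required matrix. $\square$

**Lemma 7.** *Let $H_\Omega=N+E$, with $N\ne0$ supported on $\Omega$, and let $\epsilon\le1/4$. Suppose that $\|E\|_F\le\epsilon\|N\|_F$ and that $|\langle N,K\rangle|\le\epsilon\|N\|_F\|K_\Omega\|_F$ whenever $\operatorname{rank}(K)\le2t$. Set $Z=H_\Omega/\|H_\Omega\|_F$. Then $\mathcal A_Z(H_\Omega)=0$, and $\mathcal A_Z$ satisfies $(16\epsilon^2,\Omega)$-RIP$_{2t}$.*

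*Proof.* We have $\|H_\Omega\|_F\ge\|N\|_F/2$, so $|\langle Z,K\rangle|\le4\epsilon\|K_\Omega\|_F$. Now use $\|\mathcal A_Z(K_\Omega)\|^2=\|K_\Omega\|_F^2-\langle Z,K\rangle^2$. $\square$

We obtain descent directions by subtracting a multiple of $P^*$, as Krahmer and Stöger do in their study of instability [18].

*Proof of Theorem 5.* Apply Lemma 6 with $F=\Omega\cap(S\times S)$, so that $h=d(S)$ and $\|N\|_F=\sqrt{hs}$. Set
$$W=N+\Lambda,\qquad\tau=\operatorname{tr}(W)>0,\qquad H=W-(2\tau/r)P^*.$$
Since $S$ has no loops, $W_\Omega=N$. By (R1),
$$\|(2\tau/r)P^*_\Omega\|_F\le C\sqrt{ps/r}\,\|N\|_F.$$
Together with (9), this shows that Lemma 7 applies with $\epsilon=C\sqrt{\theta(S)}$. The matrix
$$M^*+\frac{r\sigma_r^*}{2\tau}H=(M^*-\sigma_r^*P^*)+\frac{r\sigma_r^*}{2\tau}W$$
is PSD, is feasible for (2), and has trace $\operatorname{tr}(M^*)-r\sigma_r^*/2$. Every solution therefore satisfies $\|\hat M-M^*\|_*\ge\operatorname{tr}(M^*-\hat M)\ge r\sigma_r^*/2$. $\square$

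The next proof compares a general penalty with the convex hull of the model, a principle also used in [13].

*Proof of Theorem 7.* The set $\mathcal M$ is compact. It is nonempty, since it contains the projector onto the indicators of $r$ disjoint sets of size $\lfloor n/r\rfloor$. Let $M^*=P^*$ maximize $\varphi$ on $\mathcal M$. By convexity, $\varphi\le\varphi(P^*)$ on $\operatorname{conv}(\mathcal M)$, so it suffices to find a second feasible point in this hull.

The set $V=\{i:P^*_{ii}<2r/n\}$ has at least $n/2$ elements. Take $S\subset V$ and $F$ from Proposition 1, and apply Lemma 6. Remove the vertices with $\Lambda_{ii}>8C_1\sqrt h$. There are at most $s/8$ of them, so at most $hs/2$ pairs of $F$ are lost.

Let $S_1$ be the remaining set, and let $N_1,W_1$ be the restrictions of $N$ and $N+\Lambda$ to $S_1\times S_1$. Restriction does not increase rank, so $N_1$ still satisfies (9). Moreover,
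$$\|N_1\|_F^2\ge hs/2,\qquad\|W_1\|_2\le C_1\sqrt s+8C_1\sqrt h\le9C_1\sqrt s.$$

Let $R$ be the orthogonal projector onto the span of the columns of $U$ restricted to $S_1$, and put $W=(I-R)W_1(I-R)$. Then $W$ is PSD and supported on $S_1\times S_1$, with $WU=0$ and $\tau:=\operatorname{tr}(W)\le C_1s\sqrt h$. Also,
$$\|W-W_1\|_F\le2\sqrt r\,\|W_1\|_2\le C\sqrt{r/h}\,\|N_1\|_F.$$
By (R1), $\|(\tau/r)P^*_\Omega\|_F\le C\sqrt{ps/r}\,\|N_1\|_F$. Lemma 7 therefore applies to $H=W-(\tau/r)P^*$ and $N_1$, with $\epsilon=C\sqrt{\theta_*}$. In particular, $H\ne0$ and $\tau>0$.

Let $v$ be a unit eigenvector of $W$ with positive eigenvalue, and let $u$ be a column of $U$. Replacing $u$ by $\sqrt{1-\beta}\,u\pm\sqrt\beta\,v$ gives two rank-$r$ projectors. Their diagonals do not exceed that of $P^*$ outside $S_1$. Since $S_1\subset V$, both lie in $\mathcal M$ for small $\beta>0$. Their average is $P^*+\beta(vv^T-uu^T)$.

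Average further over the columns $u$, and over the eigenvectors $v$ with weights proportional to their eigenvalues. This gives $P^*+\beta H/\tau\in\operatorname{conv}(\mathcal M)$, which is the required feasible point. $\square$

## C Proof of Proposition 1

We use two published estimates.

- By [19, Theorem 5.2], $\|\Xi\|_2\le C\sqrt{n/p}$ with high probability when $np\ge\log n$. Loops contribute at most $1/p$ to this norm.
- Let $X_a$ be independent centered matrices with dimensions at most $n^2$ and norms at most $b$. If $\sum\mathbb EX_aX_a^T$ and $\sum\mathbb EX_a^TX_a$ have norms at most $v$, then $\|\sum X_a\|_2\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-12}$. This is the matrix Bernstein inequality [20].

**Regularity.** The first estimate and (4) give $\nu\|\Xi\|_2\le1/32$. We analyze the least-squares certificate of [7] by the leave-one-out method; compare [8].

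Let $\mathcal RX=p^{-1}X_\Omega=X+\Xi\circ X$. Define $\mathcal R^i$ in the same way after zeroing row and column $i$ of $\Xi$. Let $E_{ij}=E_{ji}$ be the standard orthonormal basis of symmetric matrices, so that $\|\mathcal P_TE_{ij}\|_F^2\le2\nu$. On $T$,
$$\mathcal P_T\mathcal R-\mathrm{Id}=\sum_{i\le j}\Xi_{ij}\,(\mathcal P_TE_{ij})\otimes(\mathcal P_TE_{ij}).$$
Bernstein's inequality with $b=v=2\nu/p$ shows that this operator has norm at most $1/2$ with high probability. This proves (R1). The same bound holds simultaneously for all $\mathcal R^i$.

Let $G,G^i\in T$ solve $\mathcal P_T\mathcal RG=P^*$ and $\mathcal P_T\mathcal R^iG^i=P^*$, taking the solution to be zero if the operator is singular. For $X\in T$, define
$$\|X\|_\sharp:=\max\{\|X\|_2,\ \nu^{-1/2}\|XU\|_{2,\infty}\}\le\nu^{-1/2}\|X\|_F.$$
We have $X=UB^T+BU^T$ with $B=(I-P^*/2)XU$, where $\|B\|_{2,\infty}\le\frac32\sqrt\nu\|X\|_\sharp$ and $\|B\|_2\le\|X\|_\sharp$. It follows that

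$$(10)\qquad |X_{ij}|\le3\nu\|X\|_\sharp,\qquad\|X\|_{2,\infty}\le3\sqrt\nu\|X\|_\sharp,\qquad\|\Xi\circ X\|_2\le\|X\|_\sharp/10.$$

The last bound uses $\|\Xi\circ(UB^T)\|_2\le\|\Xi\|_2\|U\|_{2,\infty}\|B\|_{2,\infty}$, a consequence of the Cauchy–Schwarz inequality.

The matrix $G^i$ is independent of row $i$ of $\Xi$, and
$$\mathcal P_T\mathcal R(G^i-G)=\sum_j\Xi_{ij}\langle G^i,E_{ij}\rangle\,\mathcal P_TE_{ij}.$$
Condition on $G^i$ and regard the summands as vectors. By (10), Bernstein's inequality applies with $b=C\nu^{3/2}\|G^i\|_\sharp/p$ and $v=C\nu^2\|G^i\|_\sharp^2/p$. With high probability, for every $i$,
$$\|G^i-G\|_\sharp\le C\sqrt{\nu\log n/p}\;\|G^i\|_\sharp\le\|G^i\|_\sharp/3,$$
and hence $\|G^i-G\|_\sharp\le\|G\|_\sharp/2$.

Since $(\mathcal R^iG^i)U=U$ and $\mathcal R^i$ leaves row $i$ unchanged, $e_i^TG^iU=e_i^TU$. Therefore $\nu^{-1/2}\|GU\|_{2,\infty}\le1+\|G\|_\sharp/2$. The identity $G=P^*-\mathcal P_T(\Xi\circ G)$ gives $\|G\|_2\le1+\|G\|_\sharp/5$. Thus $\|G\|_\sharp\le2$. For $Y=\mathcal RG$, the matrix
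$$Y-P^*=(I-P^*)(\Xi\circ G)(I-P^*)$$
has norm at most $1/5$, which proves (R2).

**Absence of denser subgraphs.** Put $y=e+\ell/r$, $D_*=\ell/\log y$ and $D=C_2(r+D_*)$. For a large absolute constant $C_2$, we have $D\ge22$ and $D/(2er)\ge\sqrt y$. Hence
$$(2er/D)^{D/2}\le e^{-C_2\ell/4}\le e^{-1}(np)^{-11}.$$

A set of $j\le r/p$ vertices with average degree above $D$ contains more than $Dj/2$ unordered edges. The probability that such a set exists is at most
$$\Big[\frac{en}{j}\Big(\frac{jp}{r}\Big)^{D/2}\Big(\frac{2er}{D}\Big)^{D/2}\Big]^j\le(j/n)^{10j}.$$
Since $r/p\le n/10$, these bounds sum to $O(n^{-10})$. Larger sets have $\theta(S)>1$. Thus, with high probability,
$$\theta(\Omega)\ge\min\{1,t/D\}\ge c\min\{1,t/D_*\}.$$
In addition, $d(S)\le|S|$ gives $\theta(S)\ge\sqrt{pt/r}$ for every $S$. These two bounds prove the second statement.

**Existence of a dense subgraph.** Assume $\theta_*\le1/4$, and set
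$$s_0=\lceil\theta_*r/p\rceil,\qquad h=\lfloor t/(4\theta_*)\rfloor.$$
From $\theta_*^2\ge pt/r$ and $\theta_*\ge t/D_*$, we obtain
$$p\le\tfrac1{16},\qquad r\le\tfrac\ell4,\qquad\frac{t}{8\theta_*}\le h\le\frac{D_*}4,\qquad4h\le s_0\le\frac{2\theta_*r}{p}\le\frac n{10}.$$

Expose the loops first. With high probability, $V$ has at least $2n/5$ loop-free vertices. Fix a set $I$ of $s_0$ of them and scan the others one at a time. Call a vertex of $I$ *available* if it lies on fewer than $2h$ recorded edges. Accept the scanned vertex if it has at least $h$ available neighbors, and record $h$ of these edges. Stop after $s_0$ acceptances.

Until then, at least $s_0/2$ vertices are available. They contain $h$ disjoint groups, each of size at least $s_0/(4h)$. Since
$$\frac{ps_0}{4h}\ge\frac{\theta_*^2r}{t}\ge\frac{r^2}{\ell^2}\ge y^{-2},$$
the scanned vertex has a neighbor in a given group with probability at least $1-e^{-y^{-2}}\ge y^{-3}$. Conditionally on the past, it is therefore accepted with probability at least $y^{-3h}\ge(np)^{-3/4}$.

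There are at least $n/4$ candidates. For large $C_0$ we have $(np)^{1/4}\ge\ell\ge16\theta_*r$, and so
$$\tfrac n4(np)^{-3/4}\ge\max\{2s_0,\ n^{1/4}/4\}.$$
By comparison with a binomial variable and Chernoff's bound, the process reaches $s_0$ acceptances with probability at least $1-e^{-n^{1/4}/32}$.

Let $S$ consist of $I$ and the accepted vertices, and let $F$ consist of the recorded edges in both orientations. Then $|S|=2s_0$, $|F|=h|S|$, and all degrees of $F$ are at most $2h$. Finally, $p|S|/r\le4\theta_*$ and $t/h\le8\theta_*$, which proves the third statement. $\square$
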